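\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Attacking the Shapley Value in 3-Alternating Games:\\ The Optimal Factor Is Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a reliability attack, one spends a budget on changing the probabilities with which players take part in a cooperative game, in order to minimize the Shapley value of a target. We prove that in every 3-alternating game the target's Shapley value is within a factor 3 of a convex function of the other players' probabilities. This gives a randomized polynomial-time $(3+\varepsilon)$-approximation of the optimal attack from a value oracle. The factor is optimal for this class: any smaller constant takes exponentially many queries, and for games given by circuits it would imply $\mathrm{NP}=\mathrm{RP}$.

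The constant factor depends on both the class and the index. For monotone submodular games the best factor with polynomially many queries is $\sqrt n$, up to a factor $O(\sqrt{\log n})$. For full obligation games no finite factor is possible unless $\mathrm{NP}=\mathrm{RP}$. On 3-alternating games, a semivalue admits a constant factor with polynomially many queries exactly when its measure is doubling at zero. This excludes the Banzhaf value.
\end{abstract}

\section{Introduction}

The power of a player depends on who else shows up. An opponent who cannot act on the player directly may still pay others to participate more often, or less often. Reliability games \cite{BMFT} model uncertain participation, and Bachrach, Savani and Shah \cite{BSS} asked how it can be manipulated in general coalitional games.

Istrate, Bonchi\c{s} and Br\^{i}ndu\c{s}escu \cite{IBB} turned this into an optimization problem: change the other players' reliabilities, within a budget, so as to minimize the Shapley value of a target. They found optimal attacks for a centrality game on complete graphs, stars and cycles, and for credit attribution games with two authors per paper. They also proved that a removal version is NP-hard. Their wider question was how far such manipulation is feasible. \textbf{For which games, and which power indices, can a nearly optimal attack be found?}

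General optimization theory does not settle this. Even in centrality games the objective is concave along each direction that moves reliability from one player to another. Its discrete form is supermodular minimization under a budget, which in general has no constant-factor approximation \cite{SVW}.

We show that the Shapley value has additional structure. Suppose the game is \textit{3-alternating}, meaning that it is monotone and submodular and has nonnegative third differences. Then the target's Shapley value $\Phi$, as a function of the other players' reliabilities, satisfies
\[
\Phi(p)+\langle\nabla\Phi(p),q-p\rangle\le 3\,\Phi(q)\qquad\text{for all }p,q.
\]
With 1 in place of 3, this would say that $\Phi$ is convex. With 3, it says that gradient descent finds an attack within a factor 3 of the best one. We prove that no efficient algorithm does better on this class.

\medskip\noindent\textbf{Contributions and outline}
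Sections~\ref{s:problem} and~\ref{s:tech} set up the problem. Section~\ref{s:convex} states the inequality, and Section~\ref{s:three} gives the algorithm and the matching lower bounds. Section~\ref{s:limits} shows what happens when the sign conditions are dropped one at a time. For $n$ players besides the target and polynomially many queries, the results are as follows.

\begin{center}
\begin{tabular}{lll}
\toprule
Games & Achievable factor & Lower bound\\
\midrule
3-alternating & $3+\varepsilon$ & $3-\varepsilon$\\
monotone submodular & $4\sqrt n$ & $\Omega(\sqrt{n/\log n})$\\
monotone & & no finite factor in polynomial\\
 & & time, unless $\mathrm{NP}=\mathrm{RP}$\\
\bottomrule
\end{tabular}
\end{center}

The last row holds already for full obligation games, and confirms the intractability conjectured in \cite{IBB}. Section~\ref{s:limits} also characterizes the semivalues that admit a constant factor on 3-alternating games. The longer proofs are in Section~\ref{s:proofs}.

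\section{Problem Statement and Choice of Games}\label{s:problem}

We study the \textit{fractional attacks} of \cite{IBB}. The players are a target $x$ and the members of $[n]=\{1,\dots,n\}$. Player $j\in[n]$ has a baseline reliability $p_j^*\in(0,1]$. Moving it to $p_j$ costs
\[
u_j(p_j)=L_j(p_j^*-p_j)_+ + R_j(p_j-p_j^*)_+ ,
\]
where $L_j,R_j>0$ and $z_+=\max(z,0)$. Given a budget $B$, the attacker chooses a point of the polytope
\[
K=\Big\{p\in[0,1]^n:\ \sum_j u_j(p_j)\le B\Big\}.
\]
Let $\OPT$ be the least Shapley value of $x$ over $K$. A \textit{$\rho$-approximation} is a possibly randomized algorithm that outputs a point of $K$ and leaves $x$ an expected Shapley value of at most $\rho\cdot\OPT$. Unless stated otherwise, it accesses the game by querying the values of coalitions.

Our algorithms also work if $K$ is cut by further linear constraints that $p^*$ satisfies. This covers several budgets, and also a list of exempt players, as in the pairwise attacks of \cite{IBB}.

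\medskip\noindent\textbf{Choice of games}
For a set function $v$ and disjoint sets $S,T$, let
\[
\Delta_Tv(S)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}v(S\cup T').
\]
Following Choquet \cite{Choquet}, a game is \textit{$r$-alternating} if $(-1)^{|T|+1}\Delta_Tv\ge0$ whenever $1\le|T|\le r$. Order 1 is monotonicity. Order 2 adds submodularity, so that any two players are substitutes. Order 3 adds that the overlap between two players shrinks as others join.

\begin{example}\label{ex}\rm
The following games are 3-alternating.
\begin{itemize}
\item[-] Weighted coverage games, which alternate to every order. They include the centrality games $\Gamma_{NC_1}$ and $\Gamma_{NC_3}$ of \cite{IBB} on any graph, full credit games with any number of authors per paper, and the max games of \cite{BSS}.\footnote{The threshold game $\Gamma_{NC_2}$ of \cite{IBB} is not submodular in general, and our algorithms do not cover it. On the path $x,y,z$ with threshold 2, removing $z$ lowers the Shapley value of $x$ from $7/6$ to $1$. So the statement in \cite{IBB} that removals never help does not extend to this game.}
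\item[-] Sums of games $\varphi(\sum_{j\in S}w_j)$, where $w_j\ge0$, $\varphi(0)=0$, and $\varphi'$ is nonnegative, nonincreasing and convex. These need not be coverage games. For instance, $\varphi(z)=1-(1-z)_+^2$ with four weights $1/3$ fails order 4.
\item[-] Influence spread in the general threshold model, whenever the local threshold functions are 3-alternating \cite{CLSSZ,Chen}.
\end{itemize}
\end{example}

\section{Technical Details}\label{s:tech}

A game is a function $v$ on the subsets of $[n]\cup\{x\}$ with $v(\emptyset)=0$. The marginal contribution of the target is
\[
g(S)=v(S\cup\{x\})-v(S),\qquad S\subseteq[n].
\]
For $p\in[0,1]^n$, write $S\sim p$ for a random set that contains each $j$ independently with probability $p_j$. The multilinear extension of $g$ is $G(p)=\E_{S\sim p}\,g(S)$.

If $v$ is monotone and submodular, then $g$ is nonnegative and nonincreasing. If $v$ is 3-alternating, then $g$ is also supermodular. The derivatives of $G$ are averages of differences of $g$, so in that case
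\begin{equation}\label{signs}
G\ge0,\qquad \partial_iG\le0,\qquad \partial_i\partial_jG\ge0\qquad\text{on }[0,1]^n.
\end{equation}
Our positive results for 3-alternating games use only \eqref{signs}.

\medskip\noindent\textbf{Reliability extension and power indices}
In the reliability extension, players are alive independently with their given reliabilities, and a coalition earns the expected value of its live members.

A \textit{semivalue} \cite{DNW} is specified by a probability measure $\mu$ on $[0,1]$. It draws $t$ from $\mu$ and pays $x$ its expected marginal contribution to a coalition that contains each other player independently with probability $t$. In the reliability extension this payment is $p_x\Phi^\mu(p)$, where
\begin{equation}\label{owen}
\Phi^\mu(p)=\int G(tp)\,d\mu(t).
\end{equation}
The target's own reliability $p_x>0$ is fixed, so we drop it. Lebesgue measure gives the Shapley value \cite{Owen}, for which we write $\Phi$. The point mass at $1/2$ gives the Banzhaf value. Approximation factors for $\Phi^\mu$ are defined as for $\Phi$.

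Let $U$ be uniform on $[0,1]$ and let $\alpha>0$. The measure $\mu$ is \textit{$\alpha$-unimodal} \cite{OS} if it is the law of $ZU^{1/\alpha}$ for some $Z\in[0,1]$ independent of $U$. Lebesgue measure is 1-unimodal.

Write $M(t)=\mu([0,t])$ for $t\ge0$. We call $\mu$ \textit{doubling at zero} if there is $d>0$ such that $M(2t)\le2^dM(t)$ for all $t>0$.

\medskip\noindent\textbf{A basis for lower bounds}
Our query lower bounds use baselines $1/n$, unit slopes and an integer budget $k$. Call this feasible set $K_k$. Every $p\in K_k$ has $\sum_jp_j\le k+1$. Raising the members of any $k$-set $O$ to reliability 1 is feasible. Hence $\OPT\le\Phi^\mu(\mathbf 1_O)$ when $g$ is nonincreasing.

We will hide a uniformly random $k$-set $O\subseteq[n]$. For a fixed set $S$ and an integer $m\ge1$, a union bound gives
\begin{equation}\label{tail}
\Pr[\,|S\cap O|\ge m\,]\le\binom{|S|}{m}\Big(\frac kn\Big)^m\le\Big(\frac{e|S|k}{nm}\Big)^m .
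\end{equation}

\begin{lemma}\label{hide}
Let $v_0$ and $v_O$ be games in which the marginal contributions of $x$ lie in $[0,\gamma]$. Suppose that $\Pr_O[v_O(S)\ne v_0(S)]\le\zeta$ for every coalition $S$. Let an algorithm with at most $Q$ queries output $\hat p\in K_k$ when run on $v_O$. Then
\[
\E\,\Phi^\mu_O(\hat p)\ \ge\ \min_{K_k}\Phi^\mu_0-(Q+2)\zeta\gamma .
\]
\end{lemma}
\begin{proof}
Fix the algorithm's random bits and run it on $v_0$. Its queries and its output $p^0$ do not depend on $O$. With probability at least $1-Q\zeta$, the run on $v_O$ is identical. Hence $\E\,\Phi_O^\mu(\hat p)\ge\E\,\Phi_O^\mu(p^0)-Q\zeta\gamma$. For each $S$ we have $\E\,g_O(S)\ge g_0(S)-2\zeta\gamma$. Therefore $\E\,\Phi_O^\mu(p^0)\ge\Phi_0^\mu(p^0)-2\zeta\gamma$.
\end{proof}

\section{Convexity up to a factor of three}\label{s:convex}

\begin{theorem}\label{tangent}
In every 3-alternating game, for all $p,q\in[0,1]^n$,
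\[
\Phi(p)+\langle\nabla\Phi(p),q-p\rangle\le3\,\Phi(q).
\]
More generally, if $\mu$ is $\alpha$-unimodal, the inequality holds for $\Phi^\mu$ with $(\alpha+2)^\alpha$ in place of 3.
\end{theorem}

\begin{corollary}\label{cor}
In every 3-alternating game:
\begin{itemize}
\item[a.] There is a convex function $H$ with $\Phi\le H\le3\Phi$ on $[0,1]^n$.
\item[b.] Every local minimum of $\Phi$ on a convex subset of $[0,1]^n$ is within a factor 3 of the infimum on that set.
\item[c.] If the live set $A\subseteq[n]$ has any distribution with marginals $p$, then $\E\,\Phi(\mathbf 1_A)\ge\Phi(p)/3$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), let $H$ be the supremum of all tangent planes of $\Phi$. For (b), a local minimum $p$ satisfies $\langle\nabla\Phi(p),q-p\rangle\ge0$ for all feasible $q$. For (c), put $q=\mathbf 1_A$ and take expectations.
\end{proof}

By part (c), an attacker who can also correlate the other players' participation gains at most another factor of 3.

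\section{Attacking 3-alternating games}\label{s:three}

\begin{theorem}\label{alg}
For every $\varepsilon\in(0,1)$, fractional attacks on the Shapley value in 3-alternating games have a randomized $(3+\varepsilon)$-approximation. It makes $O(n^5/\varepsilon^2)$ queries and runs in time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

The baselines, slopes and budget are arbitrary. In particular, the theorem applies to $\Gamma_{NC_1}$ and $\Gamma_{NC_3}$ on all graphs and to all full credit games.

\begin{theorem}\label{hard}
Fix $\rho<3$, and consider fractional attacks on the Shapley value in 3-alternating games with equal baselines and unit slopes.
\begin{itemize}
\item[a.] Every $\rho$-approximation makes $2^{\Omega(n)}$ queries in the worst case.
\item[b.] Suppose the game is given by a circuit computing $v$, with the promise that $v$ is 3-alternating. Then there is no polynomial-time $\rho$-approximation unless $\mathrm{NP}=\mathrm{RP}$.
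\end{itemize}
\end{theorem}

The algorithm inherits its factor from Theorem~\ref{tangent}, so the constant 3 in that inequality is also the best possible. Theorem~\ref{hard} concerns the whole class. It does not assert that 3 is optimal for the subclasses in Example~\ref{ex}.

\section{Attacks on other games and indices}\label{s:limits}

Without the third-order condition, the optimal factor grows polynomially. Moreover, in the worst case it then helps very little to look at the game.

\begin{theorem}\label{sub}
Consider fractional attacks on the Shapley value in monotone submodular games.
\begin{itemize}
\item[a.] A $4\sqrt n$-approximation can be computed in polynomial time from $K$ alone, with no queries.
\item[b.] Every $\rho$-approximation with at most $Q$ queries has $\rho\ge\frac1{24}\sqrt{n/m}$, where $m=\lceil\log_2(Q+2)\rceil+2$. This holds even when $v$ is a matroid rank function.
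\end{itemize}
\end{theorem}

Without submodularity, no factor remains. In a \textit{full obligation game}, a coalition earns the total weight of the papers all of whose authors it contains. The complexity of fractional attacks in these monotone games was left open in \cite{IBB}, where the case of two authors per paper is solved greedily.

\begin{theorem}\label{fo}
In full obligation games with three authors per paper, it is NP-hard to decide whether $\OPT=0$. Hence no polynomial-time algorithm has a finite approximation factor unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Given a graph $([n],E)$, create for each edge $ij$ a paper of weight 3 with authors $x,i,j$. Take baselines 1, unit slopes and budget $k$. Then $G(tp)=3t^2\sum_{ij\in E}p_ip_j$, so $\Phi(p)=\sum_{ij\in E}p_ip_j$. This vanishes exactly when the zero coordinates of $p$ form a vertex cover. Each zero coordinate costs 1. So $\OPT=0$ if and only if there is a vertex cover of size at most $k$.
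\end{proof}

Finally, we keep the games of Section~\ref{s:three} and vary the index.

\begin{theorem}\label{semi}
Fix a semivalue $\mu$, and consider fractional attacks in 3-alternating games.
\begin{itemize}
\item[a.] If $\mu$ is doubling at zero, some constant factor is achievable with polynomially many queries. Otherwise every constant factor requires $2^{\Omega(n)}$ queries.
\item[b.] Let $\mu$ have density proportional to $t^{\alpha-1}(1-t)^{\beta-1}$, with $\alpha>0$ and $\beta\ge1$. Every constant factor above $(\alpha+2)^\alpha$ is achievable with polynomially many queries. Every constant factor below it requires $2^{\Omega(n)}$ queries.
\end{itemize}
\end{theorem}

The Banzhaf value has $M(1/4)=0$ and $M(1/2)=1$, so it falls on the hard side of (a). The indices in (b) are Beta Shapley values, which are used in data valuation \cite{KZ}.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem~\ref{tangent}}

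First let $d\mu=\alpha t^{\alpha-1}dt$, the law of $U^{1/\alpha}$. The Shapley value is the case $\alpha=1$. Put $\theta=1/(\alpha+2)$. The idea is to run the two attacks together, with $q$ slowed down by the factor $\theta$.

For $a,b\in[0,1]$ define
\[
W(a,b)=G(y),\qquad y_j=1-(1-aq_j)(1-bp_j).
\]
When one of $a,b$ is fixed and the other increases, $y$ moves affinely in a nonnegative direction. By \eqref{signs}, $W$ is therefore nonincreasing and convex in each variable separately. Subscripts on $W$ denote partial derivatives. Set
\[
f(t)=W(0,t)=G(tp),\qquad w(t)=W(\theta t,t),\qquad z(t)=f(t)-w(t),
\]
and let $D(t)=-\langle\nabla G(tp),q\rangle$.

Monotonicity and convexity in $a$ give $0\le z(t)\le-\theta t\,W_a(0,t)$. Also
\[
-W_a(0,t)=-\sum_jq_j(1-tp_j)\,\partial_jG(tp)\le D(t).
\]
Hence
\begin{equation}\label{z}
0\le z(t)\le\theta\,tD(t).
\end{equation}

Next, apply convexity in each variable at the point $(\theta t,t)$:
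\begin{align*}
W(0,t)&\ge w(t)-\theta t\,W_a(\theta t,t),\\
W(\theta t,0)&\ge w(t)-t\,W_b(\theta t,t).
\end{align*}
The two subtracted terms add up to $tw'(t)$. Thus $f(t)+G(\theta tq)\ge2w(t)-tw'(t)$. Substituting $w=f-z$ gives
\begin{equation}\label{point}
G(\theta tq)\ge f(t)-tf'(t)-2z(t)+tz'(t).
\end{equation}
Integration by parts, together with $z(1)\ge0$, shows that
\[
\int tz'\,d\mu=\alpha z(1)-\alpha\int z\,d\mu\ge-\alpha\int z\,d\mu .
\]
Now integrate \eqref{point}, and use \eqref{z} and $(\alpha+2)\theta=1$:
\[
\Phi^\mu(\theta q)\ge\int\big(f-tf'-(\alpha+2)z\big)\,d\mu\ge\int(f-tf'-tD)\,d\mu .
\]
Since $\nabla\Phi^\mu(p)=\int t\,\nabla G(tp)\,d\mu$, the last integral equals $\Phi^\mu(p)+\langle\nabla\Phi^\mu(p),q-p\rangle$. On the other hand, $G\ge0$ gives
\[
\Phi^\mu(\theta q)=\theta^{-\alpha}\int_0^\theta G(sq)\,\alpha s^{\alpha-1}ds\le(\alpha+2)^\alpha\,\Phi^\mu(q).
\]
This proves the inequality for the law of $U^{1/\alpha}$. For the law of $ZU^{1/\alpha}$, apply it to the pair $Zp,Zq$ and average over $Z$. \qed

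\subsection{Proof of Theorem~\ref{alg}}\label{s:alg}

We treat any $\alpha$-unimodal $\mu$ and obtain the factor $\lambda+\varepsilon$, where $\lambda=(\alpha+2)^\alpha$. If $g(\emptyset)=0$, then $g=0$ and every attack is optimal. Otherwise scale so that $g(\emptyset)=1$.

For $t\le1/(2n)$, a set $S\sim tp$ is empty with probability at least $1/2$. Also $M(t)\ge t^\alpha$ on $[0,1]$. Hence
\begin{equation}\label{floor}
\OPT\ge\tfrac12(2n)^{-\alpha}.
\end{equation}

We use projected stochastic gradient descent, with the analysis of \cite{Zinkevich}. Let $m=\lceil(2n)^{2\alpha+2}/\varepsilon^2\rceil$, $\eta=1/\sqrt m$ and $p^1=p^*$. For $i=1,\dots,m$:
\begin{itemize}
\item[-] Draw $t$ from $\mu$, and then draw $S\sim tp^i$.
\item[-] For each $j\in[n]$, set $\xi^i_j=t\,\big(g(S\cup\{j\})-g(S\setminus\{j\})\big)$.
\item[-] Let $p^{i+1}$ be the Euclidean projection of $p^i-\eta\xi^i$ onto $K$.
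\end{itemize}
Output a point $\hat p$ chosen uniformly from $p^1,\dots,p^m$.

We have $\E[\xi^i\mid p^i]=\nabla\Phi^\mu(p^i)$ and $\|\xi^i\|^2\le n$. Let $q$ be an optimal attack. Projection does not increase the distance to $q$, so
\[
\|p^{i+1}-q\|^2\le\|p^i-q\|^2-2\eta\langle\xi^i,p^i-q\rangle+\eta^2n .
\]
Summing over $i$, and using $\|p^1-q\|^2\le n$, gives $\sum_i\langle\xi^i,p^i-q\rangle\le n\sqrt m$. By Theorem~\ref{tangent},
\[
\Phi^\mu(p^i)\le\lambda\,\OPT+\langle\nabla\Phi^\mu(p^i),p^i-q\rangle .
\]
Averaging and applying \eqref{floor}, we get
\[
\E\,\Phi^\mu(\hat p)\le\lambda\,\OPT+n/\sqrt m\le(\lambda+\varepsilon)\OPT .
\]

Each step makes $O(n)$ queries and solves one convex quadratic program. For the Shapley value, $m=O(n^4/\varepsilon^2)$ and $t$ is uniform. Sampling with polynomially many bits, and rounding to that precision before each projection, adds an exponentially small error. Running with $\varepsilon/2$ absorbs it. \qed

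\subsection{Proof of Theorem~\ref{hard}}

We build a marginal contribution that depends on the amount $a$ of hidden players and the amount $b$ of other players. While $a$ is small relative to $b$, it depends only on $a+b$, so typical queries reveal nothing. Beyond that region it is linear in $a$, and then linear in $b$. These are the equality cases of the convexity steps in the proof of Theorem~\ref{tangent}. We work with general $\alpha$ for later use.

Call a function of two real variables \textit{admissible} if it is continuous, nonnegative, nonincreasing, supermodular, and convex in each variable separately.

\begin{lemma}\label{surface}
Let $\alpha>0$ and $0<\delta<1$, and put
\[
\kappa=(\alpha+2)^{-\alpha}\Big(\frac{1+(\alpha+1)\delta}{1+\delta}\Big)^{\alpha+1}.
\]
There is an admissible $F$ on $[0,\infty)\times(0,\infty)$ such that $F(a,b)=(a+b)^{-\alpha}$ for $a\le\delta b$, and $F(a,b)\le\kappa a^{-\alpha}$ for all $a,b>0$.
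\end{lemma}
\begin{proof}
Put
\[
A_0=\frac{1+(\alpha+1)\delta}{(1+\delta)^{\alpha+1}},\qquad
A_1=\frac{\alpha}{(1+\delta)^{\alpha+1}},\qquad
\omega=\frac{1+(\alpha+1)\delta}{\alpha+2}.
\]
Then $\delta<\omega$, $\ \alpha A_0=(\alpha+2)\omega A_1$, and $\kappa=A_0\omega^\alpha$. Let $\Lambda(a,b)=A_0b^{-\alpha}-A_1ab^{-\alpha-1}$, and define
\[
F(a,b)=\begin{cases}
(a+b)^{-\alpha}, & a\le\delta b,\\
\Lambda(a,b), & \delta b\le a\le\omega b,\\
\Lambda(\omega b,\,a/\omega), & a\ge\omega b.
\end{cases}
\]

\textit{Signs.} The first piece is positive, with negative first derivatives and positive second derivatives. On the sector $0\le a\le\omega b$ we have $\Lambda\ge(A_0-\omega A_1)b^{-\alpha}>0$, $\Lambda_a<0$, $\Lambda_{aa}=0$ and $\Lambda_{ab}>0$. On the same sector,
\begin{align*}
\Lambda_b&=A_1b^{-\alpha-1}\big((\alpha+1)a/b-(\alpha+2)\omega\big)<0,\\
\Lambda_{bb}&=(\alpha+1)(\alpha+2)A_1b^{-\alpha-2}\,(\omega-a/b)\ge0 .
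\end{align*}
The map $(a,b)\mapsto(\omega b,a/\omega)$ sends the third region into this sector. It only swaps and rescales the variables. So the third piece is also positive, with negative first derivatives and nonnegative second derivatives.

\textit{Gluing.} On the ray $a=\delta b$, both adjacent pieces have value $((1+\delta)b)^{-\alpha}$ and $a$-derivative $-A_1b^{-\alpha-1}$. On the ray $a=\omega b$ the values agree. The $a$-derivative of the third piece there is $\omega^{-1}\Lambda_b(\omega b,b)=-A_1b^{-\alpha-1}$, which equals $\Lambda_a$. All pieces are homogeneous of degree $-\alpha$. Euler's identity $aF_a+bF_b=-\alpha F$ then shows that the $b$-derivatives also agree on both rays.

Thus $F$ is continuously differentiable, and $F_a$ and $F_b$ are nondecreasing along every axis-parallel line. So $F$ is admissible. Finally, monotonicity in $b$ gives $F(a,b)\le\Lambda(0,a/\omega)=\kappa a^{-\alpha}$.
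\end{proof}

\begin{lemma}\label{embed}
Let $g$ be a nonnegative, nonincreasing, supermodular set function on $[n]$, and let $\gamma=g(\emptyset)$. Then
\[
v(S)=\gamma\big(n^3-(n-|S\setminus\{x\}|)^3\big)+\mathbf 1[x\in S]\;g(S\setminus\{x\})
\]
is a 3-alternating game in which the marginal contribution of $x$ is $g$.
\end{lemma}
\begin{proof}
If $x\in T$, then $\Delta_Tv=\Delta_{T\setminus\{x\}}g$, which has the required sign for $|T|\le3$. Suppose $x\notin T$, and let $y=n-|S\setminus\{x\}|\ge|T|$. For $|T|=1,2,3$, the differences of the first term are
\[
\gamma(3y^2-3y+1)\ge\gamma,\qquad-6\gamma(y-1)\le-6\gamma,\qquad6\gamma .
\]
Since $0\le g\le\gamma$, the differences of the second term have absolute value at most $\gamma$, $2\gamma$ and $4\gamma$, respectively.
\end{proof}

Given further parameters $\tau>0$ and $c\ge0$, put
\[
\widehat F(a,b)=\big(F(a,b+\tau)-c\big)_+,\qquad h(t)=\big((t+\tau)^{-\alpha}-c\big)_+,
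\]
and
\[
I_0=\int h(t)\,d\mu(t),\qquad I_1=\int\widehat F(t,0)\,d\mu(t).
\]
In the limit, $I_1$ is the value reached by an attacker who knows the hidden set, and $I_0$ is the value reached by one who does not.

\begin{lemma}\label{gap}
Let $\mu$ be any semivalue. If $I_0>\rho I_1$ for some $\alpha,\delta,\tau,c$, then every $\rho$-approximation for $\Phi^\mu$ on 3-alternating games makes $2^{\Omega(n)}$ queries.
\end{lemma}
\begin{proof}
A convex nondecreasing function of a monotone supermodular function is supermodular. Such a composition also preserves convexity in each variable. Hence $\widehat F$ is admissible. Let $\delta'=\delta/(1+\delta)$ and $k=\lfloor\delta'n/6\rfloor$. For a $k$-set $O$, define
\[
g_0(S)=h\Big(\frac{|S|}k\Big),\qquad g_O(S)=\widehat F\Big(\frac{|S\cap O|}k,\frac{|S\setminus O|}k\Big).
\]
Both functions are nonnegative, nonincreasing and supermodular, and both equal $\gamma=h(0)$ at $\emptyset$. Let $v_0,v_O$ be the games given by Lemma~\ref{embed}.

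We have $\widehat F(a,b)=h(a+b)$ whenever $a\le\delta(b+\tau)$. Therefore
\begin{equation}\label{differ}
g_O(S)\ne g_0(S)\quad\Longrightarrow\quad|S\cap O|>\delta'(|S|+\tau k).
\end{equation}
Apply \eqref{tail} with $m=\lceil\delta'(|S|+\tau k)\rceil$. The event on the right has probability at most $(e/6)^m\le2^{-\delta'\tau k}$. So Lemma~\ref{hide} applies with $\zeta=2^{-\delta'\tau k}$.

The function $h$ is convex and nonincreasing. By Jensen's inequality,
\begin{equation}\label{no}
\Phi_0^\mu(p)\ge I_0(k):=\int h\Big(\frac{(k+1)t}k\Big)\,d\mu(t)\qquad\text{for all }p\in K_k .
\end{equation}
In the game $v_O$,
\begin{equation}\label{yes}
\OPT\le\Phi_O^\mu(\mathbf 1_O)=I_1(k):=\int\E\,\widehat F\Big(\frac{\mathrm{Bin}(k,t)}k,0\Big)\,d\mu(t).
\end{equation}
By continuity, the law of large numbers and bounded convergence, $I_0(k)\to I_0$ and $I_1(k)\to I_1$. For a $\rho$-approximation with $Q$ queries, Lemma~\ref{hide} gives
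\[
(Q+2)\zeta\gamma\ge I_0(k)-\rho I_1(k).
\]
The right side tends to a positive constant, so $Q\ge2^{\Omega(n)}$.
\end{proof}

\begin{lemma}\label{beta}
Let $\mu$ have density $C\,t^{\alpha-1}(1-t)^{\beta-1}$ with $\beta\ge1$, and let $\rho<(\alpha+2)^\alpha$. Then $I_0>\rho I_1$ for $c=0$ and some rational $\delta,\tau$.
\end{lemma}
\begin{proof}
Choose $\delta$ so small that $\rho\kappa<1$. Since $\widehat F(t,0)\le\min(\tau^{-\alpha},\kappa t^{-\alpha})$, splitting the integral at $\tau<1$ gives
\[
I_1\le C\big(1/\alpha+\kappa\ln(1/\tau)\big).
\]
Choose $s\in(0,1)$ with $(1+s)^{-\alpha}(1-s)^{\beta-1}>\rho\kappa$. For $\tau<s^2$, integrating only over $[\tau/s,s]$ gives
\[
I_0\ge C(1+s)^{-\alpha}(1-s)^{\beta-1}\ln(s^2/\tau).
\]
Hence $I_0>\rho I_1$ for all small enough $\tau$.
\end{proof}

\textbf{a.} Apply Lemmas~\ref{gap} and~\ref{beta} with $\alpha=\beta=1$.

\textbf{b.} We use the encoding method of Dobzinski and Vondr\'ak \cite{DV}, together with two known results.
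\begin{itemize}
\item[-] Let $d\ge1$. Given $s$ distinct points in $\mathbb F_k^2$ and an integer $m>\sqrt{ds}$, one can list in time polynomial in $k$ all polynomials of degree at most $d<k$ whose graphs contain at least $m$ of the points \cite{GS}.
\item[-] If a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.
\end{itemize}

Take $\delta$ and $\tau$ as in part (a). Since $\alpha=1$, the function $\widehat F$ is piecewise rational with rational coefficients. Given a formula with $d$ variables, let $k$ be the least power of two that exceeds $d/(\delta'^2\tau)$ and a sufficiently large constant. Put $n=k^2$, identify $[n]$ with $\mathbb F_k^2$, and use the feasible set $K_k$. Read each truth assignment as a polynomial of degree less than $d$ with coefficients in $\{0,1\}$. Its graph is a $k$-subset of $[n]$.

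On input $S\subseteq[n]$, list the polynomials of degree at most $d$ whose graphs contain more than $\delta'(|S|+\tau k)$ points of $S$. This takes polynomial time, because
\[
\delta'(|S|+\tau k)\ge2\delta'\sqrt{\tau k|S|}\ge2\sqrt{d|S|}.
\]
If the list contains a satisfying assignment, with graph $O$, return $g_O(S)$. Otherwise return $g_0(S)$. Combined with the formula of Lemma~\ref{embed}, this procedure gives a circuit for $v$ that can be built in polynomial time.

If the formula is unsatisfiable, the circuit computes $v_0$. If it has exactly one satisfying assignment, with graph $O$, then by \eqref{differ} the circuit computes $v_O$. The bounds \eqref{no} and \eqref{yes} hold for any $n\ge k$. So the output $\hat p$ of a $\rho$-approximation has $\E\,\Phi(\hat p)\ge I_0(k)$ in the first case, and $\E\,\Phi(\hat p)\le\rho I_1(k)$ in the second. These two bounds are separated by a positive constant.

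Run the algorithm, draw a uniform $t$ and $S\sim t\hat p$, and evaluate $g(S)$. The result is an unbiased estimate of $\E\,\Phi(\hat p)$ that lies in $[0,1/\tau]$. A constant number of independent repetitions distinguishes the two cases. \qed

\subsection{Proof of Theorem~\ref{sub}}

\textbf{a.} Let $p^\circ$ maximize $\sum_j\ln p_j$ over $K$. This is the proportionally fair point \cite{Kelly}. First-order optimality gives $\sum_jq_j/p_j^\circ\le n$ for all $q\in K$. In particular $p_j^\circ\ge p_j^*/n$. Convex programming therefore finds, in polynomial time, a point $p\in K$ whose objective is within $1/10$ of the maximum. We output this point.

Let $z_j=p_j/p_j^\circ$. Then $\sum_jz_j\le n$ and $\sum_j\ln z_j\ge-1/10$, so
\[
\sum_j(z_j-1-\ln z_j)\le1/10 .
\]
Every term is nonnegative, and a term with $z_j\le1/2$ would be at least $\ln2-1/2>1/10$. Hence all $z_j>1/2$, and $\sum_jq_j/p_j\le2n$ for every $q\in K$.

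Fix $q\in K$. Let $\lambda=2\sqrt n$ and $J=\{j:q_j>\lambda p_j\}$, so that $|J|\le\sqrt n$. For $t\le1/\lambda$, a set $S\sim tq$ avoids $J$ with probability at least $1/2$. Conditioned on this event, it contains each $j$ independently with probability at most $\lambda tp_j$. Since $g$ is nonnegative and nonincreasing, $G(tq)\ge\frac12G(\lambda tp)$. Integrating over $[0,1/\lambda]$ gives $\Phi(q)\ge\Phi(p)/(4\sqrt n)$.

\textbf{b.} We may assume $n\ge576m$, since otherwise the bound is below 1. Let $k=\lfloor\sqrt{nm}/6\rfloor$, so that $1\le k\le n$. Define
\[
v_0(S)=\min\{|S|,\,4k+1\},\qquad
v_O(S)=\min\{v_0(S),\ m+|S\setminus(O\cup\{x\})|\}.
\]
The first is the rank function of a uniform matroid. The second is the rank function of the matroid whose independent sets have at most $4k+1$ elements, of which at most $m$ lie in $O\cup\{x\}$.

Fix $S$, and fix a subset $S'\subseteq S$ of size $v_0(S)\le5k$. If $v_O(S)\ne v_0(S)$, then more than $m$ elements of $S'$ lie in $O\cup\{x\}$, so $|S'\cap O|\ge m$. By \eqref{tail}, this has probability at most $(5e/36)^m\le2^{-m}$.

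In $v_0$ we have $g_0(S)=\mathbf 1[|S|\le4k]$. Markov's inequality gives $\Phi_0\ge1/2$ on $K_k$. By Lemma~\ref{hide},
\[
\E\,\Phi_O(\hat p)\ge\tfrac12-(Q+2)2^{-m}\ge\tfrac14 .
\]
For $S\subseteq O$ we have $g_O(S)\le\mathbf 1[|S|<m]$. When $t$ is uniform, $\mathrm{Bin}(k,t)$ is uniform on $\{0,\dots,k\}$. Hence $\OPT\le m/(k+1)\le6\sqrt{m/n}$ in every game $v_O$, and the bound follows. \qed

\subsection{Proof of Theorem~\ref{semi}}

\textbf{a.} Suppose $M(2t)\le2^dM(t)$ for all $t>0$. Then $M(\lambda t)\le(2\lambda)^dM(t)$ for all $\lambda\ge1$. Let $\alpha=2d$, and let $\nu$ be the law of $ZU^{1/\alpha}$ with $Z$ drawn from $\mu$. Since $ZU^{1/\alpha}\le Z$ and $G$ is nonincreasing, $\Phi^\mu\le\Phi^\nu$. Moreover, for $t>0$,
\[
\nu([0,t])=\E\,M(tU^{-1/\alpha})\le2^dM(t)\,\E\,U^{-1/2}=2^{d+1}M(t).
\]
For $f(t)=G(tp)$ we have
\[
\int f\,d\mu=f(1)+\int_0^1\big(-f'(t)\big)M(t)\,dt,
\]
and likewise for $\nu$. As $f(1)\ge0$ and $-f'\ge0$, it follows that $\Phi^\nu\le2^{d+1}\Phi^\mu$.

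The measure $\nu$ is $\alpha$-unimodal, so we can run the algorithm of Section~\ref{s:alg} on $\Phi^\nu$. It makes polynomially many queries, and its output is a $2^{d+1}((\alpha+2)^\alpha+\varepsilon)$-approximation for $\Phi^\mu$.

Now suppose that $\mu$ is not doubling at zero, and fix $\rho\ge1$. Choose $s>0$ with $M(2s)>100\rho\,M(s)$. In Lemma~\ref{gap} take
\[
\alpha=1,\qquad\delta=\frac1{10},\qquad\tau=\frac s5,\qquad c=\frac2{5s}.
\]
Then $\kappa=48/121<2/5$. So $\widehat F(t,0)$ vanishes for $t\ge s$, and it is always at most $5/s$. For $t\le2s$ we have $h(t)\ge\frac5{11s}-\frac2{5s}=\frac3{55s}$. Hence
\[
I_0\ge\frac{3M(2s)}{55s}>\frac{5\rho M(s)}s\ge\rho I_1,
\]
and Lemma~\ref{gap} applies.

\textbf{b.} If $\beta=1$, then $\mu$ is the law of $U^{1/\alpha}$. If $\beta>1$, let $Z$ have density proportional to $z^\alpha(1-z)^{\beta-2}$. The density of $ZU^{1/\alpha}$ at $t$ is then proportional to $t^{\alpha-1}\int_t^1(1-z)^{\beta-2}dz$, so its law is $\mu$. In both cases $\mu$ is $\alpha$-unimodal, and Section~\ref{s:alg} gives the upper bound. Lemmas~\ref{gap} and~\ref{beta} give the lower bound. \qed

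\section{Related work}

Reliability games and their manipulation come from \cite{BMFT,BSS,IBB}. Lowering other centrality measures by editing a network is studied in \cite{Waniek,MSB}. We know of no earlier constant-factor guarantee for the Shapley value that remains after a reliability attack in 3-alternating games.

The closest general result is due to Sviridenko, Vondr\'ak and Ward \cite{SVW}. They minimize a nonincreasing supermodular function of curvature $c$ over a matroid within a factor of about $1+\frac{c}{e(1-c)}$, and prove this optimal. Here that guarantee can be of order $n^2$. A full credit game with one paper written by everyone has $\Phi(\mathbf 1_S)=1/(|S|+1)$, so $1-c=2/(n(n+1))$. Theorem~\ref{tangent} shows that averaging along rays, as in \eqref{owen}, removes the dependence on curvature for every nonnegative nonincreasing supermodular $g$.

One can instead approximate the \textit{decrease} of the Shapley value. In 3-alternating games this is a submodular maximization problem. For explicit coverage games in which $k$ absent players are brought in, it is a concave coverage problem in the sense of Barman, Fawzi and Ferm\'e \cite{BFF}. Achieving a constant fraction of the best decrease does not imply a constant factor for the value that remains.

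Integrals along rays appear as auxiliary potentials in the local search of Filmus and Ward \cite{FW}. Guarantees for stationary points in continuous submodular maximization appear in \cite{HSK}. Our objective also resembles min-sum set cover, where the order is chosen rather than random and the threshold is 4 \cite{FLT}. The third-order condition is used for a submodular version of that problem in \cite{HLW}. Corollary~\ref{cor}(c) bounds a correlation gap of the kind studied in \cite{ADSY}.

Our lower bounds use known frameworks. Making a function exactly symmetric near typical queries is the method of \cite{Vondrak}, and the passage to circuits is from \cite{DV}. Hidden-set functions like those in Theorem~\ref{sub}(b) appear in \cite{SF}. The new ingredients are the inequality of Theorem~\ref{tangent} and the matching function of Lemma~\ref{surface}.

\section{Conclusions and open issues}

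For reliability attacks on the Shapley value, each of the first three orders of alternation changes what is achievable. The first gives no finite factor, the second a factor of about $\sqrt n$, and the third a threshold of exactly 3. At the third order, whether a semivalue admits a constant factor is decided by the weight it puts on small coalitions.

We have not determined the threshold for $r$-alternating games with fixed $r\ge4$. It is at most 3, but our hard instances are built only for order three. A gap of order $\sqrt{\log n}$ remains in Theorem~\ref{sub}, and the exact constant for a general doubling semivalue is unknown.

Finally, the bicriteria attack proposed in \cite{IBB} limits the change in a second player's value. That constraint is not convex in general, so our results do not settle it.

\end{document}
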